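# How many outputs does a Local Differential Privacy protocol need?

Claude

*Autonomous unpublished manuscript*

### Abstract

A Local Differential Privacy (LDP) protocol on $a$ categories can have arbitrarily many outputs, and popular protocols have $2^a$. We ask how many are needed to reproduce a protocol's information-theoretic privacy and utility, for every prior and every number of users at once. We show that every $\varepsilon$-LDP protocol can be cut down to $O(\delta^{-2}a\mathrm e^{2\varepsilon}\log a)$ of its own outputs, suitably reweighted, so that its LDP level stays the same and each metric of Lopuhaä-Zwakenberg, Škorić and Li changes by at most $\delta$. No shared randomness or cryptographic assumption is involved. For small fixed $\delta$ and $1\le\varepsilon\le0.99\log a$ this number is optimal up to a constant factor, even if the replacement may be any protocol whatsoever. For larger $\varepsilon$, up to a constant multiple of $a$, we determine the optimal report length up to lower order terms.

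**key words:** local differential privacy, information theory, report length, Fisher information, sparsification, less noisy channels

## 1 Introduction

### 1.1 Report length and information-theoretic metrics

In Local Differential Privacy [11], each user passes a private value through a random map and reports the result to an aggregator. Reports can be much longer than the values they protect. For instance, Unary Encoding [23] turns one of $a$ categories into a string of $a$ bits.

Lopuhaä-Zwakenberg, Škorić and Li [14] proposed to judge a protocol by the fraction of population-level information that it transmits and the fraction of private information that it hides. Their metrics involve no estimator. They do depend on the aggregator's prior $\mu$ and on the number of users $n$, so a protocol has a whole profile of scores, indexed by $(n,\mu)$. Large output sets are a burden here as well: the general formula in [14] for the distribution utility of a protocol with $b$ outputs has on the order of $n^{b-1}$ terms.

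This leads to a question that, to our knowledge, has not been studied:

*Can every LDP protocol be replaced by one with few outputs without any of the metrics noticing, whatever the prior and the number of users? If so, how few?*

It is not obvious that one can do better than exponentially many. Merging similar outputs fails already for Unary Encoding (Section 7). Approximating the law of a report in total variation gives errors that accumulate over the users. Finally, a prior may concentrate anywhere in the simplex, and the replacement has to be accurate there in a relative sense.

### 1.2 Contributions and outline

Let $N(a,\varepsilon,\delta)$ be the least $N$ with the following property: for every $\varepsilon$-LDP protocol $Q$ on $a$ categories there is a protocol $R$ with at most $N$ outputs such that the five metrics of Section 2.3 differ by at most $\delta$ between $Q$ and $R$, for all $n$ and $\mu$. Our main result is that for small fixed $\delta$,

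$$N(a,\varepsilon,\delta)=\Theta\big(a\,\mathrm e^{2\varepsilon}\log a\big)\qquad(1\le\varepsilon\le0.99\log a).\tag{1.1}$$

Thus the report length that suffices for all protocols is $\log a+2\varepsilon+\log\log a+O(1)$ nats, and no less. The result has three parts:

- *Substitutes* (Section 4): All the metrics are controlled, uniformly in $n$ and $\mu$, by two quadratic forms attached to a single report. These are the Fisher information that the report transmits and the Fisher information that it withholds.
- *Upper bound* (Section 5): Both forms can be sparsified at all input distributions simultaneously. As a byproduct, the Kullback–Leibler divergence between any two output distributions is preserved up to a factor $\mathrm e^{\pm\delta}$.
- *Lower bound* (Section 6): There are protocols whose distribution utility alone cannot be matched with fewer outputs, by any protocol.

Section 3 reviews earlier work, and Section 7 treats Unary Encoding. All proofs are in the appendices.

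## 2 Preliminaries

### 2.1 Notation

Logarithms are natural, and $[m]=\{1,\dots,m\}$. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line. For $s,t\ge0$ we write $s\approx_\delta t$ if $\mathrm e^{-\delta}t\le s\le\mathrm e^\delta t$. The positive semidefinite (PSD) order is written $\preceq$.

The input set $\mathcal A$ has $a\ge2$ elements, and $\mathcal P_{\mathcal A}$ is its probability simplex. The unit vectors of $\mathbb R^{\mathcal A}$ are $e_x$, and $\mathbf 1$ is the all-ones vector. A vector $v$ is *balanced* if $\mathbf 1\cdot v=0$.

### 2.2 Privacy protocols

A protocol $Q$ has a finite output set $\mathcal B$ and maps $x\in\mathcal A$ to $y\in\mathcal B$ with probability $q_{y,x}$. We identify $Q$ with its *rows* $q_y=(q_{y,x})_{x\in\mathcal A}$. These are nonnegative vectors with $\sum_yq_y=\mathbf 1$. Zero rows are discarded, and $|Q|$ is the number of outputs. We write $Qp$ for the output distribution when the input has distribution $p$. The protocol is *$\varepsilon$-LDP* if

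$$\operatorname{LDP}(Q):=\max_{y,x,x'}\log\frac{q_{y,x}}{q_{y,x'}}\le\varepsilon .$$

### 2.3 The LDP setting and its metrics

We use the model of [14]. A distribution $P\in\mathcal P_{\mathcal A}$ is drawn from a prior $\mu$. Given $P$, the private values $\vec X=(X_1,\dots,X_n)$ are i.i.d. with law $P$. The tally vector $T$ counts how often each category occurs in $\vec X$. Applying $Q$ independently to each value gives the reports $\vec Y$. The reports under a second protocol $R$ are denoted by $\vec Z$.

The *distribution utility*, *tally utility* and *average privacy* of $Q$ are

$$\mathrm U^{\rm distr}_{n,\mu}(Q)=\frac{\mathrm I(\vec Y;P)}{\mathrm I(\vec X;P)},\qquad \mathrm U^{\rm tally}_{n,\mu}(Q)=\frac{\mathrm I(\vec Y;T)}{\mathrm H(T)},\qquad \mathrm S_\mu(Q)=\frac{\mathrm H(\vec X|\vec Y,P)}{\mathrm H(\vec X|P)}.$$

The *worst-case privacy* equals $\mathrm S^{\rm wc}(Q)=\mathrm e^{-\operatorname{LDP}(Q)}$ [14, Theorem 5.3]. For continuous $\mu$, the *effective participation factor* is

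$$\mathrm F_\mu(Q)=\exp\left(\frac1{a-1}\,\mathbb E\log\Big[\det\Big(\sum_y\frac{q_yq_y^{\mathsf T}}{q_y\cdot P}\Big)\prod_xP_x\Big]\right).\tag{2.1}$$

It measures how many unobfuscated values one report is worth when $n$ is large. All five metrics lie in $[0,1]$. A statement about a metric refers to those priors for which it is defined.

## 3 Existing methods

### 3.1 Methods from the privacy literature

LDP reports can be compressed if each user shares a random string with the aggregator [3, 5, 13]. That string is then part of the aggregator's observation, so in the model of Section 2 it belongs to the output.

The closest earlier work is that of Feldman and Talwar [7]. They restrict a protocol to the outputs produced by a pseudorandom generator, and let the user send a seed. Their general theorem needs a suitable generator and gives computational indistinguishability. It does not bound changes in mutual information, and it is not uniform in $n$. Unconditional constructions are known for frequency estimation with specific estimators. They use pairwise independence [7], Hadamard matrices [1] or block designs [17]. These constructions control the error of one estimator, and do not aim to reproduce an arbitrary given protocol.

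### 3.2 Methods from information theory and sparsification

Output sets of channels are traditionally reduced by postprocessing. For fixed $a$ and a given input distribution, the worst-case loss in mutual information with $N$ outputs is of order $N^{-2/(a-1)}$ [10, 21]. For LDP protocols we obtain a relative error of order $N^{-1/2}$, at all input distributions, by not insisting on postprocessing.

Spectral sparsification approximates one sum of rank-one $a\times a$ matrices by $O(a/\delta^2)$ reweighted terms [4, 20]. This handles the matrix in (2.1) for a single value of $P$. A union bound over a net of the simplex costs a further factor of order at least $a$, and our main task is to avoid this. The sparsifiers of [8] concern sums in which each term depends on one linear form, whereas our terms depend on two.

We borrow the scheme of repeated partial colouring from Reis and Rothvoss [19], and the random walk behind it from Lovett and Meka [15]. To pass from one user to many we use the less noisy order [6, 12, 16] and comparison with erasure channels [18].

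## 4 Substitutes

For $p\in\mathbb R^{\mathcal A}_{>0}$ and $v\in\mathbb R^{\mathcal A}$, define

$$J_Q(p,v)=\sum_y\frac{(q_y\cdot v)^2}{q_y\cdot p},\qquad \bar J_Q(p,v)=\sum_x\frac{v_x^2}{p_x}-J_Q(p,v).$$

Both forms are nonnegative, and homogeneous of degree $-1$ in $p$. If $p$ is a distribution and $v$ is balanced, then $J_Q$ is the Fisher information of a report in direction $v$, and $\bar J_Q$ is the Fisher information lost by randomising.

**Definition 4.1.** A protocol $R$ is a *$\delta$-substitute* for $Q$ if $\operatorname{LDP}(R)=\operatorname{LDP}(Q)$ and, for all $p$ and $v$,
$$J_R(p,v)\approx_\delta J_Q(p,v),\qquad\bar J_R(p,v)\approx_\delta\bar J_Q(p,v).$$

The definition concerns a single report. Nevertheless, the error does not grow with the number of users.

**Theorem 4.2.** *Let $R$ be a $\delta$-substitute for $Q$. For all $n$ and $\mu$,*
$$\mathrm I(\vec Z;P)\approx_\delta\mathrm I(\vec Y;P),\qquad \mathrm I(\vec Z;\vec X|P)\approx_\delta\mathrm I(\vec Y;\vec X|P),\tag{4.1}$$
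$$\mathrm H(T|\vec Z,P)\approx_\delta\mathrm H(T|\vec Y,P),\qquad\mathrm H(\vec X|\vec Z,P)\approx_\delta\mathrm H(\vec X|\vec Y,P).\tag{4.2}$$
*The metrics $\mathrm U^{\rm distr}_{n,\mu}$, $\mathrm S_\mu$ and $\mathrm F_\mu$ of $Q$ and $R$ agree up to a factor $\mathrm e^{\pm\delta}$, and all five metrics differ by at most $\delta$. Moreover, $\mathrm D(Rp\|Rp')\approx_\delta\mathrm D(Qp\|Qp')$ for all positive $p,p'\in\mathcal P_{\mathcal A}$.*

The form $J$ is responsible for (4.1), and $\bar J$ for (4.2). The tally utility uses both, through the split of $\mathrm H(T)$ into a nonprivate and a group-private part introduced in [14].

Conversely, matching the distribution utility forces a relative approximation of $J$.

**Proposition 4.3.** *For every $\eta\in(0,1)$ there is a $\delta_0>0$, depending only on $\eta$, with the following property. Suppose that*
$$|\mathrm U^{\rm distr}_{n,\mu}(R)-\mathrm U^{\rm distr}_{n,\mu}(Q)|\le\delta_0\quad\text{for all $n$ and all two-point priors $\mu$.}\tag{4.3}$$
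*Then $|J_R(p,v)-J_Q(p,v)|\le\eta J_Q(p,v)$ whenever $v$ is balanced and $J_Q(p,v)>0$.*

**Remark 4.4.** For fixed $n$, the quantities $\mathrm I(\vec Y;P)$ and $\mathrm I(\vec X;P)$ are weakly continuous in $\mu$. Hence (4.3) already follows from the same inequality for priors with a smooth density.

## 5 Substitutes with few outputs

**Definition 5.1.** A *reweighting* of $Q$ is a protocol with rows $c_yq_y$, for some numbers $c_y\ge0$.

For any law of $X_i$, an output that survives a reweighting induces the same posterior on $X_i$ as before. Hence every privacy guarantee that holds output by output is inherited.

**Theorem 5.2.** *Let $Q$ be an $\varepsilon$-LDP protocol and let $0<\delta\le1$. Then $Q$ has a reweighting $R$ that is a $\delta$-substitute for $Q$ and satisfies*
$$|R|\le C\delta^{-2}\,a\,\mathrm e^\varepsilon\min\{\mathrm e^\varepsilon\log a,\ a(1+\varepsilon)\}.$$

The idea is to read the denominator $q_y\cdot p$ through rejection sampling. Draw inputs from $p$, and accept $x$ with probability $q_{y,x}/\max_{x'}q_{y,x'}$. The expected waiting time is proportional to $1/(q_y\cdot p)$, and by LDP it is at most $\mathrm e^\varepsilon$. So $p$ acts essentially through a sample of size $\mathrm e^\varepsilon$. A union bound over such samples costs a factor $\mathrm e^\varepsilon\log a$, rather than the dimension of the simplex.

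## 6 The tradeoff between privacy level and report length

The factor $\mathrm e^{2\varepsilon}\log a$ does not appear when a single matrix is sparsified. Here it is unavoidable, even if $R$ need not be a reweighting and need not be private.

**Theorem 6.1.** *There are absolute constants $a_0,c,\delta_0>0$ such that the following holds for $a\ge a_0$ and $1\le\varepsilon\le ca$. There is an $\varepsilon$-LDP protocol $Q$ on $a$ categories such that every protocol $R$ satisfying (4.3) has*
$$|R|\ge c\,a\,\mathrm e^\varepsilon\min\Big\{\mathrm e^\varepsilon,\ \frac a{\varepsilon+\log a}\Big\}.$$
*If $\varepsilon\le0.99\log a$, then moreover $|R|\ge c\,a\,\mathrm e^{2\varepsilon}\log a$.*

The hard protocol is a mixture of about $a\mathrm e^\varepsilon$ components, each of which can be singled out by a suitable prior. Each component hashes the input in its own way. We show that imitating one component takes about $\mathrm e^\varepsilon\log a$ outputs that depend on the input mainly through that hash, and that no output can do this for two components.

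Theorems 4.2, 5.2 and 6.1 together answer the question of Section 1.

**Corollary 6.2.** *Fix $\delta\in(0,\delta_0]$. Then (1.1) holds. For $a\ge a_0$ and $1\le\varepsilon\le ca$,*
$$\log N(a,\varepsilon,\delta)=\log a+\varepsilon+\min\{\varepsilon,\log a\}+O\big(\log(\varepsilon+\log a)\big).$$

To leading order, a unit of $\varepsilon$ therefore costs two nats of report length until $\varepsilon$ reaches $\log a$, and one nat afterwards. Taking $\varepsilon=ca$ shows that exponentially many outputs can be necessary once the privacy assumption is dropped.

## 7 Analysis of Unary Encoding

Let $0<\lambda<\kappa<1$. On input $x$, Unary Encoding [23] outputs $y\in\{0,1\}^{\mathcal A}$ with independent bits. Bit $x$ has mean $\kappa$ and the other bits have mean $\lambda$. Its LDP level is $\varepsilon=\log\frac{\kappa(1-\lambda)}{\lambda(1-\kappa)}$.

For fixed $\kappa$ and $\lambda$, Theorem 5.2 shows that $O(a\log a)$ of its $2^a$ outputs suffice to retain 99% of its participation factor under every prior. Postprocessing cannot come close to this. The following bound adapts an argument of Barnes, Han and Özgür [2], and is included for comparison.

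**Proposition 7.1.** *Let $Q$ be Unary Encoding, and let $R$ be any randomised postprocessing of $Q$. Then*
$$\mathrm F_\mu(R)\le\frac{\mathrm e^\varepsilon\log|R|}{2\lambda(1-\lambda)(a-1)}\,\mathrm F_\mu(Q).$$

So compressing a report after it has been drawn requires $\Omega(a)$ bits to retain a constant fraction of $\mathrm F_\mu$. Changing how the report is drawn brings this down to $\log_2a+\log_2\log a+O(1)$ bits.

## 8 Future work

Several questions remain open. Our lower bound is for one small constant $\delta_0$, so we have not shown that the factor $\delta^{-2}$ is necessary. For $\varepsilon>0.99\log a$, our bounds on $N$ differ by a factor polynomial in $\varepsilon+\log a$. The lower bound also uses (4.3) in both directions. Fewer outputs might suffice if $R$ only has to be at least as private as $Q$ and nearly as useful.

On the practical side, the proof of Theorem 5.2 starts from a list of all outputs of $Q$. It would be useful to have a construction that runs in time polynomial in $a$ for implicitly described protocols, and explicit substitutes for Unary Encoding.

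## A Short proofs

The first lemma is a known property of the less noisy order [6, 16, 18]. We include its proof for completeness.

**Lemma A.1.** *Suppose that $J_Q(p,v)\ge J_R(p,v)$ for all $p$ and all balanced $v$. Then $\mathrm I(U;\vec Y)\ge\mathrm I(U;\vec Z)$ for every joint law of $(U,\vec X)$, where the protocols use fresh randomness.*

*Proof.* Let $\Phi(p)=\mathrm H(Qp)-\mathrm H(Rp)$. Its second derivative in a balanced direction $v$ is $J_R(p,v)-J_Q(p,v)\le0$. By continuity, $\Phi$ is concave on all of $\mathcal P_{\mathcal A}$. Put $W=(Y_1,\dots,Y_{i-1},Z_{i+1},\dots,Z_n)$. By Jensen's inequality,
$$\mathrm I(U;W,Y_i)-\mathrm I(U;W,Z_i)=\mathbb E\,\Phi(p_{X_i|W})-\mathbb E\,\Phi(p_{X_i|U,W})\ge0.$$
The sum over $i$ telescopes to the claim. ∎

*Proof of Theorem 4.2.* Let $\theta=\mathrm e^{-\delta}$. Definition 4.1 is symmetric in $Q$ and $R$, so for (4.1) and (4.2) it suffices to prove one inequality in each relation. Let $B\sim\operatorname{Bin}(n,\theta)$. If $f$ is concave on $\{0,\dots,n\}$ and $f(0)=0$, then $f(k)\ge\frac knf(n)$, and hence
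$$\mathbb Ef(B)\ge\theta f(n).\tag{A.1}$$

*Transmitted information.* Let $Q^-$ have rows $\theta q_y$ and $(1-\theta)\mathbf 1$. This protocol runs $Q$ with probability $\theta$ and otherwise sends a blank. On balanced vectors, $J_{Q^-}=\theta J_Q\le J_R$. Lemma A.1 gives
$$\mathrm I(\vec Z;P)\ge\mathbb Ef(B),\qquad\text{where }f(k)=\mathrm I(Y_1,\dots,Y_k;P).$$
The increments $f(k)-f(k-1)=\mathrm H(Y_k|Y_1,\dots,Y_{k-1})-\mathrm H(Y_1|P)$ are nonincreasing by exchangeability. So (A.1) gives the first relation in (4.1). For the second, condition on $P=p$. Lemma A.1 with one user gives $\mathrm I(Z_1;X_1)\ge\theta\,\mathrm I(Y_1;X_1)$, and the users are independent.

*Withheld information.* Let $Q^+$ have rows $\theta q_y$ and $(1-\theta)e_x$, $x\in\mathcal A$. This protocol runs $Q$ with probability $\theta$ and otherwise discloses its input. We have $\bar J_{Q^+}=\theta\bar J_Q\le\bar J_R$, so $J_{Q^+}\ge J_R$.

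Condition on $P=p$, and let $T_k$ be the tally of the first $k$ users. Disclosed values are independent of the other users and can be subtracted from $T$. Therefore Lemma A.1 with $U=T$ gives
$$\mathrm H(T|\vec Z)\ge\mathbb Ef(B),\qquad\text{where now }f(k)=\mathrm H(T_k|Y_1,\dots,Y_k).$$
Concavity of $f$ follows as in [9]. Since $f(k-1)=\mathrm H(T_k|X_1,Y_1,\dots,Y_k)$,
$$f(k)-f(k-1)=\mathrm H(X_1|Y_1)-\mathrm H(X_1|T_k,Y_1,\dots,Y_k).$$
This is nonincreasing in $k$, because $(T_{k+1},Y_1,\dots,Y_{k+1})$ is obtained from $(T_k,Y_1,\dots,Y_k)$ using independent randomness. Applying (A.1) and averaging over $p$ gives the first relation in (4.2). The second is the case $n=1$, multiplied by $n$.

*The metrics.* The claims for $\mathrm U^{\rm distr}_{n,\mu}$, $\mathrm S_\mu$ and $\mathrm S^{\rm wc}$ are now immediate, since $s\approx_\delta t$ implies $|s-t|\le\delta\max\{s,t\}$. As $T$ is sufficient for $P$,
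$$\mathrm I(\vec Y;T)=\mathrm I(\vec Y;P)+\mathrm H(T|P)-\mathrm H(T|\vec Y,P),$$
and likewise for $\vec Z$. Hence
$$|\mathrm I(\vec Y;T)-\mathrm I(\vec Z;T)|\le\delta\,\mathrm I(\vec X;P)+\delta\,\mathrm H(T|P)=\delta\,\mathrm H(T).$$

For a positive distribution $p$, the matrix $\sum_yq_yq_y^{\mathsf T}/(q_y\cdot p)$ maps $p$ to $\mathbf 1$. So, for the form $J_Q(p,\cdot)$, the vector $p$ has norm one and is orthogonal to the balanced vectors. It follows that the determinant in (2.1) is the determinant of $J_Q(p,\cdot)$ on the balanced vectors, times a factor that does not depend on $Q$. This space has dimension $a-1$, so $\mathrm F_\mu(R)\approx_\delta\mathrm F_\mu(Q)$.

The last claim follows from Taylor's formula,
$$\mathrm D(Qp\|Qp')=\int_0^1(1-t)\,J_Q\big(p'+t(p-p'),\,p-p'\big)\,\mathrm dt.\qquad∎$$

*Proof of Proposition 4.3.* Rescale so that $p$ is a distribution and $J_Q(p,v)=1$, and put $s=J_R(p,v)$. For large $n$, let $P$ be uniform on the two points $p\pm v/\sqrt n$. Write $r_z$ for the rows of $R$ and $t_z=(r_z\cdot v)/(r_z\cdot p)$. The log-likelihood ratio of $\vec Z$ is
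$$L_n=\sum_{i=1}^n\log\frac{1+t_{Z_i}/\sqrt n}{1-t_{Z_i}/\sqrt n}.$$
By the central limit theorem, $L_n$ converges in law to $\mathcal N(\pm2s,4s)$ under the two hypotheses. The posterior entropy of $P$ is a bounded continuous function of $L_n$. Hence $\mathrm I(\vec Z;P)\to\phi(s)$, where $\phi(s)$ is the mutual information between a uniform sign $\sigma$ and $\sigma\sqrt s+\mathcal N(0,1)$. In the same way $\mathrm I(\vec Y;P)\to\phi(1)$.

Since $\mathrm I(\vec X;P)\le\log2<1$, condition (4.3) gives $|\phi(s)-\phi(1)|\le\delta_0$. The function $\phi$ is strictly increasing, so we can take $\delta_0=\min\{\phi(1+\eta)-\phi(1),\ \phi(1)-\phi(1-\eta)\}$. ∎

*Proof of Proposition 7.1.* Let $\nu$ be the law of $a$ independent bits with mean $\lambda$. Put $\beta=\frac{\kappa-\lambda}{\lambda(1-\lambda)}$ and $s=\frac{1-\kappa}{1-\lambda}$. Then
$$q_{y,x}=\nu(y)\big(1+\beta(y_x-\lambda)\big),\qquad s\,\nu(y)\le q_{y,x}\le s\mathrm e^\varepsilon\nu(y).$$
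For a distribution $p$ and balanced $v$, this gives $J_Q(p,v)\ge\beta^2\lambda(1-\lambda)\|v\|_2^2/(s\mathrm e^\varepsilon)$.

Now draw $y$ from $\nu$, let $z$ be its postprocessed version, and put $d_z=\mathbb E[y|z]-\lambda\mathbf 1$. The same formulas give $J_R(p,v)\le(\beta^2/s)\,\mathbb E(d_z\cdot v)^2$. By Pinsker's inequality and the independence of the bits,
$$2\,\mathbb E\|d_z\|_2^2\le\sum_x\mathrm I(y_x;z)\le\mathrm I(y;z)\le\log|R|.$$
So $J_R(p,\cdot)$ has trace at most $\beta^2\log|R|/(2s)$ on the balanced vectors. Apply the AM–GM inequality to its $a-1$ eigenvalues, and compare determinants as in the proof of Theorem 4.2. ∎

## B Proofs for Section 5

Throughout this appendix,
$$K=\lceil\mathrm e^\varepsilon\rceil,\qquad\Lambda=\log\binom{2a+K-1}{K}.$$
Thus $\mathrm e^\Lambda$ is the number of multisets of size $K$ from a set of size $2a$, and
$$1<\log(2a)\le\Lambda\le\min\{K\log(2a),\ 2a\log(K+1)\}.\tag{B.1}$$
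We write $\gamma=(\gamma_y)_y$ for a vector of independent standard Gaussians.

### B.1 Expanding the denominator

**Lemma B.1.** *There are sets $\Omega_h$ of size $\mathrm e^{h\Lambda}$, for $h\ge1$, and functions $\varphi_{h,\omega},\chi_{h,\omega}$ on $[1/K,1]^{\mathcal A}$, for $\omega\in\Omega_h$, with*
$$0\le\varphi_{h,\omega}\le K\mathrm e^{1-h},\qquad0\le\chi_{h,\omega}\le\mathrm e^{1-h},$$
*and with the following property. For every $p\in\mathcal P_{\mathcal A}$ and $t\in[0,1]^{\mathcal A}$ there are probability distributions on the sets $\Omega_h$ such that, for all $u\in[1/K,1]^{\mathcal A}$,*
$$\frac1{u\cdot p}=\sum_h\mathbb E_\omega\varphi_{h,\omega}(u),\qquad\frac{\sum_xt_xu_xp_x}{u\cdot p}=\sum_h\mathbb E_\omega\chi_{h,\omega}(u).$$

*Proof.* Draw i.i.d. pairs $(x_l,\beta_l)\in\mathcal A\times\{0,1\}$ for $l\ge1$, where $x_l\sim p$ and $\mathbb P(\beta_l=1|x_l)=t_{x_l}$. Split the indices into consecutive blocks $I_1,I_2,\dots$ of length $K$, and put
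$$\varphi_h(u)=\sum_{l\in I_h}\prod_{l'<l}(1-u_{x_{l'}}),\qquad\chi_h(u)=\sum_{l\in I_h}\beta_lu_{x_l}\prod_{l'<l}(1-u_{x_{l'}}).$$
The product has expectation $(1-u\cdot p)^{l-1}$. Summing the geometric series shows that $\sum_h\mathbb E\varphi_h(u)$ and $\sum_h\mathbb E\chi_h(u)$ are the two required quotients.

For $l\in I_h$ the product is at most $(1-1/K)^{(h-1)K}\le\mathrm e^{1-h}$. This gives $\varphi_h\le K\mathrm e^{1-h}$. If every $\beta_l$ is replaced by $1$, the sum defining $\chi_h$ telescopes, so $\chi_h\le\mathrm e^{1-h}$.

Let $\omega\in\Omega_h$ list the multiset of pairs in each of the first $h$ blocks. Define $\varphi_{h,\omega}$ and $\chi_{h,\omega}$ by averaging $\varphi_h$ and $\chi_h$ over all orderings of these multisets. The averages do not depend on $(p,t)$, and by exchangeability they are the conditional expectations given $\omega$. ∎

### B.2 Gaussian sums and partial colourings

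We use the following inequality [22, Theorem 4.1]. If $B_y$ are finitely many symmetric $d\times d$ matrices with $\sum_yB_y^2\preceq s^2I$, then
$$\mathbb P\Big(\Big\|\sum_y\gamma_yB_y\Big\|_{\rm op}\ge t\Big)\le2d\,\mathrm e^{-t^2/(2s^2)}.\tag{B.2}$$

**Lemma B.2.** *Let $\sigma>0$, and let $M$ be a PSD matrix of dimension at most $\mathrm e^\Lambda$. For $h\ge1$, let $\Theta_h$ be a set of size at most $\mathrm e^{(h+1)\Lambda}$. Suppose that matrices $A_{y,h,\omega}$ are given, for $y$ in a finite set and $\omega\in\Theta_h$, with*
$$0\preceq A_{y,h,\omega}\preceq\sigma^2\mathrm e^{1-h}M.$$
*Then there is a random variable $\Gamma=\Gamma(\gamma)\ge0$ with $\mathbb E\Gamma\le C$ such that, simultaneously for all choices of probability distributions on the sets $\Theta_h$, the matrices $A_y=\sum_h\mathbb E_\omega A_{y,h,\omega}$ satisfy*
$$\pm\sum_y\gamma_yA_y\preceq\Gamma\sigma\sqrt\Lambda\,\Big(M+\sum_yA_y\Big).$$

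*Proof.* By restricting to the range of $M$, we may assume that $M$ is invertible. For given $(h,\omega)$, put $S=M+\sum_yA_{y,h,\omega}$ and $B_y=S^{-1/2}A_{y,h,\omega}S^{-1/2}$. Then $0\preceq B_y\preceq\sigma^2\mathrm e^{1-h}I$ and $\sum_yB_y\preceq I$. Hence $\sum_yB_y^2\preceq\sigma^2\mathrm e^{1-h}I$.

Let $\Gamma_0$ be the supremum over all $(h,\omega)$ of $\|\sum_y\gamma_yB_y\|_{\rm op}\big/\big(\sigma\sqrt{\Lambda h\mathrm e^{1-h}}\big)$. For $t\ge3$, (B.2) and a union bound give
$$\mathbb P(\Gamma_0>t)\le\sum_{h\ge1}2\,\mathrm e^{(h+2)\Lambda-t^2h\Lambda/2}\le2\sum_{h\ge1}\mathrm e^{-h(t^2/2-3)}.$$
So $\mathbb E\Gamma_0\le C$. By the definition of $\Gamma_0$,
$$\pm\sum_y\gamma_yA_{y,h,\omega}\preceq\Gamma_0\,\sigma\sqrt{\Lambda h\mathrm e^{1-h}}\,\Big(M+\sum_yA_{y,h,\omega}\Big).$$
Average over $\omega$ and sum over $h$. The claim follows with $\Gamma=\Gamma_0\sum_h\sqrt{h\mathrm e^{1-h}}$. ∎

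The next lemma is a standard form of partial colouring. We prove it with the walk of [15] and a reflection argument usually attributed to Maurey.

**Lemma B.3.** *Let $\|\cdot\|$ be a seminorm on $\mathbb R^k$, and let $V$ be a subspace of codimension at most $k/8$. There is a $\xi\in V\cap[-1,1]^k$ with at least $k/4$ coordinates equal to $-1$ and with $\|\xi\|\le9\,\mathbb E\|\gamma\|$.*

*Proof.* Let $W_t$ be a standard Brownian motion in $\mathbb R^k$, and put $\xi_t=\int_0^t\Pi_s\,\mathrm dW_s$. Here $\Pi_s$ is the orthogonal projection onto the vectors of $V$ that vanish on every coordinate where $\xi_s$ has reached $\pm1$. The projection changes at most $k$ times, so the process is well defined. It stays in $V\cap[-1,1]^k$.

The rank of $\Pi_s$ is nonincreasing, so $t\,\mathbb E\operatorname{rk}\Pi_t\le\mathbb E\|\xi_t\|_2^2\le k$. The number of coordinates of $\xi_8$ in $(-1,1)$ is at most $\operatorname{rk}\Pi_8+k/8$, which has expectation at most $k/4$. So with probability at least $1/2$, at least half of the coordinates of $\xi_8$ are $\pm1$.

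Since $2\Pi_s-I$ is orthogonal, $W'_t=\int_0^t(2\Pi_s-I)\,\mathrm dW_s$ is also a Brownian motion. As $\xi_t=(W_t+W'_t)/2$, we get $\mathbb E\|\xi_8\|\le\sqrt8\,\mathbb E\|\gamma\|$. Hence $\|\xi_8\|\le9\,\mathbb E\|\gamma\|$ with probability at least $2/3$. Take an outcome for which both events occur, and let $\xi$ be $\xi_8$ or $-\xi_8$. ∎

### B.3 Removing a constant fraction of the outputs

**Lemma B.4.** *Let $Q$ be $\varepsilon$-LDP with $b\ge24a$ outputs. Then $Q$ has a reweighting $R$ with $|R|\le11b/12$ and $\operatorname{LDP}(R)=\operatorname{LDP}(Q)$ such that, for all $(p,v)$,*
$$|J_R-J_Q|\le\eta J_Q,\qquad|\bar J_R-\bar J_Q|\le\eta\bar J_Q,\qquad\text{where }\eta=C\sqrt{aK\Lambda/b}.$$

*Proof.* Put $m_y=\max_xq_{y,x}$ and $u_y=q_y/m_y$. By LDP, $u_y\in[1/K,1]^{\mathcal A}$. Let
$$M=\sum_y\frac{q_yq_y^{\mathsf T}}{m_y},\qquad\tau_y=\frac{q_y^{\mathsf T}M^+q_y}{m_y},$$
where $M^+$ is the pseudoinverse. Then $q_yq_y^{\mathsf T}/m_y\preceq\tau_yM$. We also have $\sum_y\tau_y\le a$ and $\sum_ym_y\le a$. So at least $b/2$ outputs satisfy both $\tau_y\le4a/b$ and $m_y\le4a/b$. Fix one output at which $\operatorname{LDP}(Q)$ is attained, and let $\mathcal L$ consist of all other outputs satisfying these two bounds. Then $\#\mathcal L\ge b/3\ge8a$. Put $\sigma^2=4aK/b$.

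By homogeneity we may assume that $p$ is a distribution. Write $f_x=v_x/p_x$. Then $J_Q=\sum_yJ_y$ and $\bar J_Q=\sum_y\bar J_y$, where $J_y=(q_y\cdot v)^2/(q_y\cdot p)$ and
$$\bar J_y=\sum_xq_{y,x}p_xf_x^2-J_y=\sum_{\{x,x'\}}\frac{p_xq_{y,x}\,p_{x'}q_{y,x'}}{q_y\cdot p}(f_x-f_{x'})^2.\tag{B.3}$$
The last sum runs over unordered pairs. For $\xi\in\mathbb R^{\mathcal L}$, let $\|\xi\|$ be the least $t\ge0$ such that, for all $(p,v)$,
$$\Big|\sum_{y\in\mathcal L}\xi_yJ_y\Big|\le tJ_Q\qquad\text{and}\qquad\Big|\sum_{y\in\mathcal L}\xi_y\bar J_y\Big|\le t\bar J_Q.$$
This is a seminorm, and it is at most $\|\xi\|_\infty$. We claim that $\mathbb E\|\gamma\|\le C\sigma\sqrt\Lambda$.

*The form $J$.* For $y\in\mathcal L$ let
$$A_{y,h,\omega}=\varphi_{h,\omega}(u_y)\,\frac{q_yq_y^{\mathsf T}}{m_y}\preceq\sigma^2\mathrm e^{1-h}M.$$
With the distributions of Lemma B.1, the matrix $A_y$ of Lemma B.2 is $q_yq_y^{\mathsf T}/(q_y\cdot p)$. Since $q_y\cdot p\le m_y$, we have $v^{\mathsf T}Mv\le J_Q(p,v)$. So Lemma B.2 gives, for all $(p,v)$ at once,
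$$\Big|\sum_{y\in\mathcal L}\gamma_yJ_y\Big|\le2\Gamma\sigma\sqrt\Lambda\,J_Q.$$

*The form $\bar J$.* Adding a constant to $f$ does not change (B.3), so we may assume that $\sum_xp_xf_x=0$. Using $q_{y,x'}/(q_y\cdot p)\ge1/K$ and $\sum_yq_{y,x}=1$, we get
$$\bar J_Q\ge\frac1K\sum_{\{x,x'\}}p_xp_{x'}(f_x-f_{x'})^2=\frac1K\sum_xp_xf_x^2.\tag{B.4}$$
Order $\mathcal A$ so that $|f_x|$ is nondecreasing. Put $t^x_{x'}=(f_x-f_{x'})^2/(4f_x^2)$ if $x'$ precedes $x$ and $f_x\ne0$, and $t^x_{x'}=0$ otherwise. Then $t^x\in[0,1]^{\mathcal A}$, and (B.3) becomes
$$\bar J_y=\sum_x4p_xf_x^2A^x_y,\qquad\text{where }A^x_y=q_{y,x}\,\frac{\sum_{x'}t^x_{x'}u_{y,x'}p_{x'}}{u_y\cdot p}.$$

Apply Lemma B.2 in dimension one, with $1/K$ in the role of $M$, with $\Theta_h=\mathcal A\times\Omega_h$, and with the numbers
$$q_{y,x}\,\chi_{h,\omega}(u_y)\le\frac{4a}b\,\mathrm e^{1-h}=\frac{\sigma^2\mathrm e^{1-h}}K\qquad(y\in\mathcal L).$$
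These numbers do not depend on $(p,v)$. We obtain $A^x_y$ by taking the point mass at $x$ together with the distributions of Lemma B.1 for $(p,t^x)$. So there is a $\Gamma'$ with $\mathbb E\Gamma'\le C$ such that, for all $p$, $v$ and $x$,
$$\Big|\sum_{y\in\mathcal L}\gamma_yA^x_y\Big|\le\Gamma'\sigma\sqrt\Lambda\,\Big(\frac1K+\sum_{y\in\mathcal L}A^x_y\Big).$$
Multiply by $4p_xf_x^2$, sum over $x$, and use (B.4). This gives
$$\Big|\sum_{y\in\mathcal L}\gamma_y\bar J_y\Big|\le5\Gamma'\sigma\sqrt\Lambda\,\bar J_Q,$$
which proves the claim.

*The reweighting.* The subspace $V=\{\xi\in\mathbb R^{\mathcal L}:\sum_y\xi_yq_y=0\}$ has codimension at most $a\le\#\mathcal L/8$. Take $\xi$ from Lemma B.3, extend it by zero outside $\mathcal L$, and let $R$ have rows $(1+\xi_y)q_y$. These rows are nonnegative and sum to $\mathbf 1$, and at least $b/12$ of them vanish. The output that attains the LDP level is kept. Finally, $J_y$ and $\bar J_y$ are homogeneous of degree one in $q_y$, so both relative errors are at most $\|\xi\|\le C\sigma\sqrt\Lambda$. ∎

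*Proof of Theorem 5.2.* Let $N_0=C_0aK\Lambda/\delta^2$, with $C_0\ge24$ a large constant. Apply Lemma B.4 repeatedly until at most $N_0$ outputs remain. The numbers of outputs at which the lemma is applied exceed $N_0$, and each is at most $11/12$ of the previous one. So the errors $\eta_1,\eta_2,\dots$ satisfy
$$\sum_i\eta_i\le C\sqrt{aK\Lambda/N_0}\,\sum_{i\ge0}(11/12)^{i/2}\le\delta/2$$
if $C_0$ is large enough. For $\eta\le1/2$ we have $\mathrm e^{-2\eta}\le1-\eta$ and $1+\eta\le\mathrm e^{2\eta}$. Hence the final reweighting is a $\delta$-substitute. The bound on its size follows from (B.1) and $K\le2\mathrm e^\varepsilon$. ∎

## C Proofs for Section 6

Fix the constants
$$\alpha=\frac1{48\cdot600^2},\qquad\rho=\frac{\alpha^2}4,\qquad\eta=\frac{\alpha^5}{200},$$
and let $\delta_0$ be the number that Proposition 4.3 assigns to $\eta$. We make no attempt to optimise them.

### C.1 The hard protocol

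For a large absolute constant $C_1$, put
$$m=\lfloor a/4\rfloor,\qquad G=\lceil\eta\mathrm e^\varepsilon/8\rceil,\qquad d=\lceil C_1(\varepsilon+\log a)\rceil,\qquad L=\lfloor m/d\rfloor,$$
$$k=\min\{\lfloor\mathrm e^\varepsilon\rfloor-1,\ \lfloor L/128\rfloor\}.$$
If $a_0$ is large and $c$ is small, then $k\ge1$. Inside $\mathcal A$ we choose three disjoint sets:

- the *probes* $[m]\times\{+,-\}$;
- the *selectors*, a set of size $m$;
- the *bulk* $\mathcal X=\mathbb Z_L\times[d]$.

Together they have at most $4m\le a$ elements. A *component* is a pair $\iota=(i,g)\in[m]\times[G]$.

Choose nonempty sets of selectors $D_1,\dots,D_G$ with $\#(D_g\setminus D_{g'})\ge m/8$ for all $g\ne g'$. For uniformly random subsets, a given pair violates this with probability at most $\mathrm e^{-m/32}$, by Hoeffding's inequality. Since $G\le\mathrm e^\varepsilon\le\mathrm e^{ca}$, such sets exist when $c$ is small.

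We also need a hash function on the bulk for each component. From now on $\vec x$ is uniform on $\mathcal X^k$, and maps on $\mathcal X$ act on it coordinatewise.

**Lemma C.1.** *There are maps $\pi_\iota:\mathcal X\to\mathbb Z_L$, each with fibres of equal size, such that for all $\iota\ne\iota'$ and all $f,f':\mathbb Z_L^k\to[0,1]$,*
$$\big|\operatorname{Cov}\big(f(\pi_\iota\vec x),f'(\pi_{\iota'}\vec x)\big)\big|\le\rho.$$

*Proof.* Let $\pi_\iota(w,u)=w+h_\iota(u)$, where the $h_\iota:[d]\to\mathbb Z_L$ are independent uniformly random functions. For $\iota\ne\iota'$ and a nontrivial character $\chi$ of $\mathbb Z_L$, Hoeffding's inequality for the real and imaginary parts gives
$$\mathbb P\Big(\Big|\frac1d\sum_u\chi\big(h_{\iota'}(u)-h_\iota(u)\big)\Big|>\rho\Big)\le4\mathrm e^{-d\rho^2/4}.$$
There are at most $a^3\mathrm e^{2\varepsilon}$ triples $(\iota,\iota',\chi)$. So for large $C_1$ we can fix the $h_\iota$ such that none of these events occurs.

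Now $\pi_\iota\vec x$ is uniform on $\mathbb Z_L^k$ and independent of the difference $\pi_{\iota'}\vec x-\pi_\iota\vec x$. The difference has independent coordinates, so every nontrivial character of $\mathbb Z_L^k$ has expectation at most $\rho$ in modulus on it. By Parseval's identity and Cauchy–Schwarz, the covariance is at most $\rho\sqrt{\operatorname{Var}f\operatorname{Var}f'}\le\rho$ in modulus. ∎

For a component $\iota=(i,g)$, a sign $\sigma$ and a set $W\subseteq\mathbb Z_L$, define $\ell_{\iota,\sigma,W}\in[1,\mathrm e^\varepsilon]^{\mathcal A}$ by
$$\ell_{\iota,\sigma,W}(x)=\begin{cases}2&\text{if $x$ is the probe $(i,\sigma)$,}\\ \mathrm e^\varepsilon&\text{if $x$ is a selector outside $D_g$,}\\ 1+k&\text{if $x\in\mathcal X$ and $\pi_\iota(x)\in W$,}\\ 1&\text{otherwise.}\end{cases}$$
Let $\nu$ be the law of a random set $W$ that contains each element of $\mathbb Z_L$ independently with probability $1/(k+1)$. Put $\zeta=\mathrm e^{-\varepsilon}/(2mG)$.

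The protocol $Q$ has a row $\frac12\zeta\,\nu(W)\,\ell_{\iota,\sigma,W}$ for each triple $(\iota,\sigma,W)$. The sum of these rows has entries at most $1/2$, and we add one last row that brings the total to $\mathbf 1$. The last row has entries in $[1/2,1]$, so $Q$ is $\varepsilon$-LDP. By symmetry, the last row is constant on the probes.

Let $v_i=e_{(i,+)}-e_{(i,-)}$. This vector is balanced, and it is orthogonal to all rows except those of the components $(i,g)$, $g\in[G]$. Therefore
$$\zeta^{-1}J_Q(p,v_i)=\sum_{g=1}^G\mathbb E_{\sigma,W}\frac1{\ell_{(i,g),\sigma,W}\cdot p},\tag{C.1}$$
where $\sigma$ is a uniform sign and $W\sim\nu$.

### C.2 Isolating one component

Let $R$ satisfy (4.3), and write $r_j$ for its rows. Fix a component $\iota=(i,g)$. In this subsection $j$ ranges over the outputs with $r_j\cdot v_i\ne0$. Let $f_Q(p)$ be the right side of (C.1), and put
$$f_R(p)=\zeta^{-1}\sum_j\frac{(r_j\cdot v_i)^2}{r_j\cdot p}.$$
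By Proposition 4.3, $|f_R-f_Q|\le\eta f_Q$ at all positive $p$. This extends to every nonzero $p\ge0$ by considering $p+t\mathbf 1$ as $t\downarrow0$. In particular, since $f_Q(p)$ is finite, none of the denominators $r_j\cdot p$ vanishes.

Let $p_0$ be the uniform distribution on $D_g$. Then $\ell_{\iota,\sigma,W}\cdot p_0=1$, whereas $\ell_{(i,g'),\sigma,W}\cdot p_0\ge\mathrm e^\varepsilon/8$ for $g'\ne g$. Suppose that $p$ is the sum of $p_0$ and a nonnegative vector supported on the bulk. Then the terms $g'\ne g$ contribute at most $8(G-1)\mathrm e^{-\varepsilon}\le\eta$ to (C.1). The remaining term is
$$f_0(p):=\mathbb E_W\frac1{\ell_{\iota,+,W}\cdot p}\le1.$$
For such $p$ we conclude that
$$|f_R(p)-f_0(p)|\le\eta+\eta(1+\eta)\le3\eta.\tag{C.2}$$

For $\vec x\in\mathcal X^k$ let $p_{\vec x}=p_0+\frac1k\sum_{l=1}^ke_{x_l}$. Define
$$w_j=\frac{(r_j\cdot v_i)^2}{\zeta\,r_j\cdot p_0},\qquad\psi_j(\vec x)=\frac{r_j\cdot p_0}{r_j\cdot p_0+\frac1k\sum_lr_{j,x_l}}\in(0,1].\tag{C.3}$$
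Then $f_R(p_{\vec x})=\sum_jw_j\psi_j(\vec x)$ and $\sum_jw_j=f_R(p_0)\le2$. We regard $\psi(\vec x)=(\psi_j(\vec x))_j$ as a point of the Euclidean space with norm $\|s\|_w^2=\sum_jw_js_j^2$.

Call $\vec x'$ *far from* $\vec x$ if at least $k/2$ distinct elements of $\mathbb Z_L$ occur in $\pi_\iota\vec x'$ but not in $\pi_\iota\vec x$.

**Lemma C.2.** *If $\pi_\iota\vec x=\pi_\iota\vec x'$, then $\|\psi(\vec x)-\psi(\vec x')\|_w^2\le24\eta$. If $\vec x'$ is far from $\vec x$, then $\|\psi(\vec x)-\psi(\vec x')\|_w\ge1/600$.*

*Proof.* For a function $f$, let
$$\Delta f=f(p_{\vec x})+f(p_{\vec x'})-2f\big(\tfrac12(p_{\vec x}+p_{\vec x'})\big).$$
By (C.2), $|\Delta f_R-\Delta f_0|\le12\eta$. Write $\psi=\psi(\vec x)$ and $\psi'=\psi(\vec x')$. Then
$$\Delta f_R=\sum_jw_j\Big(\psi_j+\psi_j'-\frac{4\psi_j\psi_j'}{\psi_j+\psi_j'}\Big)=\sum_jw_j\frac{(\psi_j-\psi_j')^2}{\psi_j+\psi_j'}.$$
Since $|\psi_j-\psi'_j|\le\psi_j+\psi'_j\le2$ and $\sum_jw_j\le2$, this gives
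$$\tfrac12\|\psi-\psi'\|_w^2\le\Delta f_R\le\sqrt2\,\|\psi-\psi'\|_w.\tag{C.4}$$

On the other hand, $\ell_{\iota,+,W}\cdot p_{\vec x}=s$, where $s=2+\#\{l:\pi_\iota(x_l)\in W\}$. Defining $s'$ from $\vec x'$ in the same way, we get
$$\Delta f_0=\mathbb E_W\Big[\frac1s+\frac1{s'}-\frac4{s+s'}\Big].$$
The expression in brackets is nonnegative. If $\pi_\iota\vec x=\pi_\iota\vec x'$ it is zero, and the first claim follows from (C.4).

If $\vec x'$ is far from $\vec x$, then the event $\{s=2,\ s'\ge3\}$ has probability at least
$$\Big(\frac k{k+1}\Big)^k\Big(1-\Big(\frac k{k+1}\Big)^{k/2}\Big)\ge\mathrm e^{-1}\big(1-2^{-1/2}\big)>\frac1{10}.$$
On this event the expression in brackets is increasing in $s'$, so it is at least $\frac12+\frac13-\frac45=\frac1{30}$. Hence $\Delta f_R\ge\frac1{300}-12\eta\ge\frac1{400}$, and (C.4) gives the second claim. ∎

We say that the output $j$ is *dedicated to $\iota$* if, for uniform $\vec x$,
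$$\operatorname{Var}\psi_j\ge\alpha\qquad\text{and}\qquad\mathbb E\operatorname{Var}(\psi_j\mid\pi_\iota\vec x)\le\alpha^4/16.\tag{C.5}$$

**Lemma C.3.** *At least $\frac k{36}\log\frac L{8k}$ outputs are dedicated to $\iota$.*

*Proof.* Let $\mathcal D$ be the set of these outputs. Apply the first part of Lemma C.2 to two tuples that are conditionally i.i.d. given their common image under $\pi_\iota$. This gives
$$\sum_jw_j\,\mathbb E\operatorname{Var}(\psi_j\mid\pi_\iota\vec x)\le12\eta.$$
So the outputs that violate the second condition in (C.5) have total weight at most $192\eta/\alpha^4\le\alpha$. Those that violate the first condition contribute at most $2\alpha$ to $\sum_jw_j\operatorname{Var}\psi_j$. Hence $\sum_{j\notin\mathcal D}w_j\operatorname{Var}\psi_j\le3\alpha$.

Call $\vec x$ *typical* if $\sum_{j\notin\mathcal D}w_j(\psi_j(\vec x)-\mathbb E\psi_j)^2\le6\alpha$. By Markov's inequality, at least half of all tuples are typical. For two typical tuples, the coordinates outside $\mathcal D$ contribute at most $24\alpha=\frac12\cdot600^{-2}$ to $\|\psi(\vec x)-\psi(\vec x')\|_w^2$. Write $\psi_{\mathcal D}$ for the restriction of $\psi$ to $\mathcal D$. By Lemma C.2, if $\vec x,\vec x'$ are typical and $\vec x'$ is far from $\vec x$, then
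$$\|\psi_{\mathcal D}(\vec x)-\psi_{\mathcal D}(\vec x')\|_w>\frac1{1200}.\tag{C.6}$$

Next we bound the fraction of tuples $\vec x'$ that are not far from a given $\vec x$. Reveal the entries of $\pi_\iota\vec x'$ one at a time. Each entry has conditional probability at most $2k/L$ of repeating an earlier entry or an entry of $\pi_\iota\vec x$. If $\vec x'$ is not far from $\vec x$, this happens more than $k/2$ times. By a union bound over the positions, the fraction is at most
$$2^k(2k/L)^{k/2}=(8k/L)^{k/2}.$$

The points $\psi_{\mathcal D}(\vec x)$ lie in a Euclidean ball of radius $\sqrt2$ and dimension $\#\mathcal D$. By the usual volume bound, this ball is covered by at most $(1+4800\sqrt2)^{\#\mathcal D}\le\mathrm e^{9\#\mathcal D}$ balls of radius $1/2400$. By (C.6), the typical tuples that are mapped into one small ball make up a fraction at most $(8k/L)^{k/2}$ of $\mathcal X^k$. Therefore
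$$\mathrm e^{9\#\mathcal D}(8k/L)^{k/2}\ge\tfrac12.$$
Since $L/(8k)\ge16$, we obtain $9\,\#\mathcal D\ge\frac k2\log\frac L{8k}-\log2\ge\frac k4\log\frac L{8k}$. ∎

### C.3 Different components need different outputs

**Lemma C.4.** *No output of $R$ is dedicated to two different components.*

*Proof.* Suppose that $j$ is dedicated to both $\iota$ and $\iota'\ne\iota$. Let $\psi$ and $\psi'$ now denote the two corresponding functions (C.3), evaluated at the same uniform $\vec x$. We bound their covariance in two ways.

Both are nonincreasing functions of the single number $\sum_lr_{j,x_l}$. So for all $s$ and $t$, the events $\{\psi>s\}$ and $\{\psi'>t\}$ are nested. Let $F(s)$ and $F'(t)$ be their probabilities. Then
$$\operatorname{Cov}(\psi,\psi')=\int_0^1\!\!\int_0^1\big(\min\{F(s),F'(t)\}-F(s)F'(t)\big)\,\mathrm ds\,\mathrm dt\ \ge\int_0^1F(1-F)\cdot\int_0^1F'(1-F').$$
If $\tilde\psi$ is an independent copy of $\psi$, then
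$$\int_0^1F(1-F)=\tfrac12\mathbb E|\psi-\tilde\psi|\ge\tfrac12\mathbb E(\psi-\tilde\psi)^2=\operatorname{Var}\psi\ge\alpha.$$
The same holds for $\psi'$, so $\operatorname{Cov}(\psi,\psi')\ge\alpha^2$.

Now let $\bar\psi=\mathbb E[\psi\mid\pi_\iota\vec x]$ and $\bar\psi'=\mathbb E[\psi'\mid\pi_{\iota'}\vec x]$. By (C.5), both $\psi-\bar\psi$ and $\psi'-\bar\psi'$ have $L^2$-norm at most $\alpha^2/4$. Lemma C.1 and Cauchy–Schwarz give
$$\operatorname{Cov}(\psi,\psi')=\operatorname{Cov}(\bar\psi,\bar\psi')+\operatorname{Cov}(\psi-\bar\psi,\psi')+\operatorname{Cov}(\bar\psi,\psi'-\bar\psi')\le\rho+\frac{\alpha^2}2=\frac{3\alpha^2}4.$$
This is a contradiction. ∎

*Proof of Theorem 6.1.* There are $mG\ge c\,a\,\mathrm e^\varepsilon$ components. By Lemmas C.3 and C.4,
$$|R|\ge c\,a\,\mathrm e^\varepsilon\,k\log\frac L{8k}.$$
For $\varepsilon\ge1$ we have $\lfloor\mathrm e^\varepsilon\rfloor-1\ge\mathrm e^\varepsilon/3$. Hence $k\ge c\min\{\mathrm e^\varepsilon,\,a/(\varepsilon+\log a)\}$. Together with $L/(8k)\ge16$, this gives the first bound.

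If $\varepsilon\le0.99\log a$, then $L\ge ca/\log a$ while $\mathrm e^\varepsilon\le a^{0.99}$. For large $a$ it follows that $k=\lfloor\mathrm e^\varepsilon\rfloor-1$ and $\log\frac L{8k}\ge\frac1{200}\log a$. This gives the second bound. ∎

*Proof of Corollary 6.2.* Theorems 4.2 and 5.2 give
$$N(a,\varepsilon,\delta)\le C\delta^{-2}a\,\mathrm e^\varepsilon\min\{\mathrm e^\varepsilon\log a,\ a(1+\varepsilon)\}.$$
For $\delta\le\delta_0$, any protocol that matches the five metrics of $Q$ to within $\delta$ satisfies (4.3). So both bounds of Theorem 6.1 hold for $N(a,\varepsilon,\delta)$. Comparing the upper and lower bounds gives both statements for $a\ge a_0$. For $a<a_0$, (1.1) holds after adjusting its constants. ∎
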